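# Losers Abstain: A Short Proof that Equilibrium Existence in Primary Elections Is $\Sigma_2^{\mathbf P}$-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Cleveland, de Keijzer and Polukarov model primary elections as a game under first-past-the-post with fixed tie-breaking. Voters may enter several primaries, at costs that depend on the voter and the party, and their general-election behaviour is described succinctly. The main theorem of that work states that deciding the existence of a pure Nash equilibrium is $\Sigma_2^{\mathbf P}$-complete. We give a short, self-contained proof. It replaces the matching-pennies gadget of the original argument by one observation: a voter whose candidate loses does not pay to vote. Hardness holds with list-based voters, two strategic voters, parties of size at most three, and positive finite costs. After one change of costs, the same election shows that the existence of a pure subgame-perfect equilibrium in sequential primaries is PSPACE-complete. Both proofs also close gaps in the original arguments.

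**Keywords:** Computational Social Choice; Primary elections; Costly voting; Polynomial hierarchy

## 1 Introduction

A primary lets a voter influence who stands in the general election. Taking part requires effort, so she must decide where to turn out as well as whom to support. Her best choice depends on the choices of others, and a stable pattern of participation need not exist.

Cleveland, de Keijzer and Polukarov [3] asked how hard it is to recognise the elections that have one. Their Theorem 5 states that the existence of a pure Nash equilibrium is $\Sigma_2^{\mathbf P}$-complete, even when general-election votes are given by preference lists. Their reduction has one party for each variable of a formula, two further contested parties, and four cyclically shifted lists for each clause. A falsified clause starts a game of matching pennies between the two further parties.

Participation costs, which are already part of the model, make this machinery unnecessary. In our election one voter must pay to choose an assignment, and her opponent may pay to refute it. The opponent abstains in every equilibrium: if she loses, her ballots are wasted, and if she wins, the first voter has abstained and there is nothing to refute. The equilibria are therefore exactly the assignments that cannot be refuted.

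**Our contribution.** Working in the model of [3], we:

- Prove the $\Sigma_2^{\mathbf P}$-completeness theorem in full, from one vote count and three short observations (Section 4);
- Reuse the election to prove PSPACE-completeness of pure subgame-perfect equilibrium existence when the number of stages is part of the input (Section 5);
- Show that with a fixed number $t$ of stages, each holding arbitrarily many primaries, the sequential problem lies in $\Sigma_{2t}^{\mathbf P}$ and is $\Sigma_{t-1}^{\mathbf P}$-hard for odd $t\ge3$ (Section 5).

**Complexity overview.** We use only two outside results. In both, $\varphi$ is in conjunctive normal form (CNF), so $\neg\varphi$ can be written in disjunctive normal form.

- For each $k\ge1$, deciding $\exists X_1\forall Y_1\cdots\exists X_k\forall Y_k\,\neg\varphi$ is $\Sigma_{2k}^{\mathbf P}$-complete [10, 12].
- Deciding $Q_1z_1\cdots Q_nz_n\,\neg\varphi$, with arbitrary quantifiers $Q_j$, is PSPACE-complete. This is the theorem of [11] together with closure of PSPACE under complement.

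## 2 Related Work

The model and the two completeness statements are due to [3]. We also borrow the way their Theorem 2 evaluates a formula: parties of literals, clause voters who fall back on a fixed politician, and two large blocs. Our additions are a default politician who draws one bloc away, and the use of costs to determine the equilibria.

We know of no proofs of the two statements other than those in [3], and each of those has a gap. The proof of their Theorem 5 reduces from $\exists X\forall Y\varphi$ with $\varphi$ itself in 3-CNF. That problem is in NP: once $X$ is assigned, one checks that each clause has a true $X$-literal or a complementary pair of $Y$-literals. In the proof of their Theorem 7, on sequential primaries, each listed stage has a single mover. Backward induction gives such a game a subgame-perfect equilibrium whatever the formula.

That costly ballots are cast in equilibrium only when they matter is a familiar principle, and so is the resulting failure of pure equilibria. See Palfrey and Rosenthal [9], and Desmedt and Elkind [4], who prove that equilibrium existence is NP-complete for a single plurality election with random tie-breaking. Elkind [5] proves PSPACE-completeness of a winner problem in which voters move one at a time with restricted ballots.

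A neighbouring literature lets the parties choose their own nominees [6]. Equilibrium existence in such games is NP-complete under plurality and several other rules [2, 7], and $\Sigma_2^{\mathbf P}$-complete in a model with districts [8]. Outside voting, the closest result is the $\Sigma_2^{\mathbf P}$-completeness of pure equilibrium existence in two-player zero-sum Boolean games, due to Bonzon et al. [1]. They too divide the variables between two players, and we use their matching-pennies device in Remark 1.

## 3 Preliminaries

We recall the model of [3].

### 3.1 Voting Framework

The politicians are partitioned into parties $A_1,\dots,A_p$. Each party selects one nominee in a primary, and the nominees contest the *general election* (GE). Every contest uses *first-past-the-post* (FPTP): the politician with most votes wins. A fixed list breaks all ties, including the tie that arises when nobody votes.

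**Voter strategies.** A strategy of voter $i$ is a pair $s_i=(b_i,g_i)$. The vector $b_i$ specifies a vote or an abstention in each primary. The *GE rule* $g_i$ maps the tuple of nominees to a vote or an abstention. Abstention is written $0$.

GE rules are *succinct*: they have descriptions of polynomially bounded length and can be evaluated in polynomial time. They include the *list rules*. A list rule scans a list of politicians and votes for the first nominee it meets, unless it meets $0$ first, in which case it abstains. We omit the part of a list that is never reached.

**Strategic and environment voters.** The strategies of the *environment* voters are fixed in the input. The remaining voters are *strategic*.

### 3.2 Voter Cost and Utility

Voter $i$ has a rational utility $u_i(a)$ for each politician $a$. She pays $\kappa_i^k>0$ to vote in primary $k$ and $\kappa_i>0$ to vote in the GE. Her *payoff* is her utility for the GE winner minus the costs of her ballots. Zero and infinite costs also appear in [3], and Remark 1 treats that variant.

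## 4 Equilibrium Existence Over Simultaneous Primaries

**Definition 1 (NE-EXIST).** Given an election whose primaries are held simultaneously, decide whether the strategic voters have a profile of pure strategies in which each plays a best response to the others.

The following example shows the mechanism. The proof does not depend on it.

**Example 1 (Costs alone can prevent equilibrium).** Voters $v_\bot$ and $v_\top$ gain $1$ from the victory of $\bot$ and $\top$ respectively. Each may cast one primary ballot at cost $\varepsilon\in(0,1)$. Suppose that $\bot$ wins when only $v_\bot$ votes, and $\top$ wins otherwise. The payoffs of $(v_\bot,v_\top)$ are as follows, and no cell is an equilibrium.

| | $v_\top$ abstains | $v_\top$ votes |
|---|---|---|
| $v_\bot$ abstains | $(0,\ 1)$ | $(0,\ 1-\varepsilon)$ |
| $v_\bot$ votes | $(1-\varepsilon,\ 0)$ | $(-\varepsilon,\ 1-\varepsilon)$ |

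**Theorem 1 ($\Sigma_2^{\mathbf P}$-completeness of NE-EXIST).** *Under FPTP with fixed tie-breaking and succinct GE rules, NE-EXIST is $\Sigma_2^{\mathbf P}$-complete, and it remains so when all GE rules must be lists. Hardness holds with two strategic voters, at most three politicians per party, and positive finite costs.*

*Proof.* *Membership.* Profiles and deviations have polynomial length, and payoffs are computable in polynomial time. So "there is a profile such that every deviation is unprofitable" is a $\Sigma_2^{\mathbf P}$ predicate.

*Hardness (from $\exists X\forall Y\,\neg\varphi$).* Let $\varphi$ be in CNF and let $X=\{x_1,\dots,x_r\}$ with $r\ge1$. Call an assignment to $X$ a *witness* if it does not extend to a satisfying assignment of $\varphi$. We must decide whether a witness exists. Add a new variable $y_0$ to $Y$ and the unit clause $(y_0)$ to $\varphi$, which leaves the witnesses unchanged. Let $q$ be the resulting number of clauses.

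**Parties.** Each $x\in X$ has a party $\{x,\neg x,x^\circ\}$, and we call $x^\circ$ a *blank*. Each $y\in Y$ has a party $\{y,\neg y\}$. There are also two parties $\{\top\}$ and $\{\bot\}$. Ties favour $x^\circ$ and $\neg y$, so these are nominated when nobody votes.

**Voters.** The environment voters abstain in every primary and use the following lists.

| Group | Size | List |
|---|---|---|
| first bloc | $6q+3$ | $(\top)$ |
| second bloc | $6q$ | $(x_1^\circ,\dots,x_r^\circ,\bot)$ |
| for each clause $\ell_1\vee\dots\vee\ell_j$ | $6$ | $(\ell_1,\dots,\ell_j,\bot)$ |

There are two strategic voters, $v_\top$ and $v_\bot$. Voter $v_a$ has utility $1$ for $a$ and $0$ for everyone else. A ballot of $v_\top$ in an $X$-party costs $2$. Every other ballot costs $\varepsilon=1/(p+2)$, so a voter's ballots of this kind cost less than $1$ in total. The election is constructible in polynomial time.

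**Tally.** However the strategic voters vote in the GE,

$$
\begin{gathered}
\bot\text{ wins if no blank is nominated and the nominated literals falsify }\varphi;\\
\text{otherwise }\top\text{ wins.}
\end{gathered}
\tag{$*$}
$$

To see this, count the environment's votes. Politician $\top$ has $6q+3$, and each literal or blank has at most $6q$. In the first case $\bot$ has the second bloc and at least six clause voters, hence at least $6q+6$ votes. Otherwise $\bot$ lacks the second bloc or has no clause voter, hence at most $6q$ votes. The leader is always at least three votes ahead, so two further ballots cannot change the result.

A strategic voter's GE rule thus affects only her own cost. We may therefore fix both rules to be $(0)$ and consider primary ballots only. A voter *abstains* if she casts no ballot. Voter $v_\bot$ *plays an assignment* if she votes for one literal in each $X$-party and casts no other ballot.

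**Correctness.** We apply $(*)$ three times.

1. *In every equilibrium, $v_\top$ abstains.* A voter whose candidate loses abstains, since otherwise her payoff is negative and abstaining gives at least $0$. This settles the case where $\bot$ wins. If $\top$ wins, then $v_\bot$ abstains. Abstaining is then the unique best response of $v_\top$, because blanks are nominated and she wins for free.

2. *The best responses of $v_\bot$ to abstention are exactly the assignments.* To win she must keep out every blank, so she must vote for a literal in each $X$-party. These $r$ ballots suffice, because $\neg y_0$ is nominated. They give her $1-r\varepsilon>0$.

3. *Abstention is a best response of $v_\top$ to an assignment $\alpha$ if and only if $\alpha$ is a witness.* Abstaining gives her $0$, and any ballot in an $X$-party makes her payoff negative. Without such a ballot $\alpha$ is nominated, and she can nominate any assignment to $Y$ at a cost below $1$. So she can obtain a positive payoff exactly when $\alpha$ extends to a satisfying assignment of $\varphi$.

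Hence the equilibria are exactly the profiles in which $v_\bot$ plays a witness and $v_\top$ abstains. One exists if and only if $\exists X\forall Y\,\neg\varphi$ is true. $\square$

**Remark 1 (Free ballots and exclusive control).** Hardness persists if $v_\bot$ has exclusive control of the $X$-parties, $v_\top$ has exclusive control of the $Y$-parties, and all permitted ballots are free. Following [1], also add a new variable $x_0$ to $X$, and replace the clause $(y_0)$ by $(x_0\vee y_0)$ and $(\neg x_0\vee\neg y_0)$. This does not affect whether a witness exists.

Voter $v_\bot$ can now defeat any fixed strategy of $v_\top$ by playing an assignment with $x_0=y_0$, so she wins in every equilibrium. A profile in which she wins is an equilibrium exactly when $v_\top$ has no winning reply. By $(*)$, this means that the $X$-nominees form a witness.

**Takeaway.** The election that makes best responses hard needs only blanks and costs to make equilibrium existence hard. Indeed, without $X$, $v_\bot$ and the costs, $(*)$ says that $v_\top$ can reach payoff $1$ exactly when $\varphi$ is satisfiable. This is the NP-hardness argument of [3, Theorem 2].

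## 5 Equilibrium Existence Under Sequential Primaries

**Sequential primaries.** The primaries are now divided into $t$ consecutive *stages*. The model of [3] has one primary per stage, and we also allow several. Before each stage the strategic voters observe the *history* $h$ of earlier nominees, and they then vote simultaneously. A strategy specifies ballots at every history, and environment ballots remain fixed. As in [3], the winner is a polynomial-time function of the nominees. Here it is obtained by applying FPTP to GE rules given in the input.

**Equilibrium notion.** A profile is a *subgame-perfect equilibrium* (SPNE) if it is a Nash equilibrium in the subgame at every history. Payoffs in a subgame omit costs already paid.

**Definition 2 (SPNE-EXIST).** Given an election with sequential primaries, decide whether it has a pure SPNE.

**Theorem 2 (PSPACE-completeness of SPNE-EXIST).** *Under FPTP with fixed tie-breaking and succinct GE rules:*

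*(a) SPNE-EXIST is PSPACE-complete when the number of stages is part of the input, even with one primary per stage.*

*(b) With a fixed number $t$ of stages, each holding arbitrarily many primaries, it lies in $\Sigma_{2t}^{\mathbf P}$ and is $\Sigma_{t-1}^{\mathbf P}$-hard for odd $t\ge3$.*

*Both lower bounds hold with list rules, two strategic voters, at most three politicians per party, and positive finite costs.*

*Proof.* *Membership.* Let $E(h,w)$ mean that the subgame at $h$ has an SPNE with payoff vector $w$. Each coordinate of $w$ is a utility minus a sum of costs, so $w$ has polynomial length. At a complete history, $w$ is determined by the winner.

At any other history, let $b$ range over the strategic voters' ballots in the next stage, and let $c$ range over that stage's tuples of nominees. We claim that

$$
E(h,w)\iff \exists b\ \forall c\ \exists w'\ \bigl[R(w,b,c,w')\wedge E(hc,w')\bigr],
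$$

where $R$ requires the following for every strategic voter $i$:

- if $b$ produces $c$, then $w_i=w_i'-\mathrm{cost}_i(b_i)$;
- for every $b_i'$ such that $(b_i',b_{-i})$ produces $c$, we have $w_i\ge w_i'-\mathrm{cost}_i(b_i')$.

An SPNE at $h$ supplies such $b$ and $w'$. Conversely, play $b$, and after each $c$ play an SPNE with the corresponding payoff vector $w'$. A deviator who reaches $hc$ obtains at most $w_i'$ from there, and so at most $w_i$ overall. This proves the claim.

The predicate $R$ is decidable in polynomial time, since a cheapest $b_i'$ producing $c$ can be found one primary at a time. Now unroll the recursion from $\exists w\,E(\emptyset,w)$. The last payoff vector is determined, so we obtain $2t$ alternating quantifier blocks, beginning with $\exists$, and a polynomial-time matrix. This gives both upper bounds.

*Hardness (from quantified formulas).* Let $\Psi=Q_1z_1\cdots Q_nz_n\,\neg\varphi$ with $\varphi$ in CNF. Let $X$ and $Y$ be its existential and universal variables. Build the election of Theorem 1, including $y_0$ and its unit clause, with GE rule $(0)$ for the strategic voters. Make one change: $v_\bot$ now pays $2$ to vote in the party of any $y\in Y\setminus\{y_0\}$. We say that $v_\top$ *owns* these parties and $v_\bot$ owns the $X$-parties.

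Hold the primaries in the order $y_0,z_1,\dots,z_n$. The parties $\{\top\}$ and $\{\bot\}$ come last. Ballots there change nothing, so we ignore them.

**Later stages.** Every subgame after the first stage has an SPNE, by backward induction. Equilibrium payoffs in later subgames lie in $[0,1]$, since abstaining guarantees $0$. So the non-owner of a stage does best to abstain, and the owner chooses a best response.

For the same reason, no SPNE prescribes a ballot of cost $2$ at any history. Suppose that a voter can force her candidate's victory by choosing the nominees of the parties she owns. Doing so costs less than $1$, so her candidate wins in every SPNE of the subgame. By $(*)$:

- After nominee $\neg y_0$, voter $v_\bot$ can force victory by nominating any $r$ literals.
- After nominee $y_0$, if $\Psi$ is true, $v_\bot$ can force victory by following a winning strategy for the existential player.
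- After nominee $y_0$, if $\Psi$ is false, $v_\top$ can force victory by following a winning strategy for the universal player. If a blank appears, she has already won.

**First stage.** Suppose that $\Psi$ is true. Let both voters abstain in the first stage, and continue with any SPNE after each nominee. Voter $v_\top$ loses after either nominee, so she cannot gain by voting. Voter $v_\bot$ receives $1-r\varepsilon$, and she cannot do better because winning takes $r$ ballots. The profile is an SPNE.

Suppose that $\Psi$ is false and an SPNE exists. Then $\top$ wins exactly when $y_0$ is nominated, and the voter whose candidate loses abstains in the first stage.

- If $y_0$ is nominated, $v_\bot$ has abstained. A ballot for $\neg y_0$ would change the nominee, since ties favour $\neg y_0$.
- If $\neg y_0$ is nominated, $v_\top$ has abstained. So has $v_\bot$, who obtains this nominee without paying. A ballot of $v_\top$ for $y_0$ would change the nominee.

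In both cases the loser can change the nominee and then force victory at a total cost below $1$, a contradiction. Thus an SPNE exists if and only if $\Psi$ is true, which proves (a).

For (b), write $t=2k+1$ and let $\Psi$ have the prefix $\exists X_1\forall Y_1\cdots\exists X_k\forall Y_k$. Use one stage for $y_0$ and one for each block, placing $\{\top\}$ and $\{\bot\}$ in the last stage. Each stage after the first still has a single owner, so the same argument applies. $\square$

**Remark 2 (Strategic GE ballots).** Suppose that the strategic voters choose their GE ballots after seeing the nominees. The upper bounds then hold with the GE counted as one more stage. The lower bounds are unchanged, since by $(*)$ these ballots cannot affect the winner.

**Remark 3 (A fixed number of stages).** Theorem 7 of [3] also calls the problem "$\Sigma_{O(p)}^{\mathbf P}$-complete" for a fixed number $p$ of stages. With one primary per stage there are then only polynomially many histories. A profile can be written out and checked by backward induction, so the problem is in NP. Unless the polynomial hierarchy collapses, hardness for higher levels therefore needs stages with many primaries. Part (b) proves the claim in that reading, with upper and lower levels both linear in the number of stages. It does not identify the exact level.

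## 6 Conclusion

With costly ballots, the hardness of equilibrium existence in primaries follows from the fact that losers abstain. In the simultaneous game this makes the equilibria correspond exactly to the witnesses of an $\exists\forall$ formula. In the sequential game it makes the opening primary stable exactly when a quantified formula is true.

## 7 Future Work

**Uniform costs.** Our reductions make some primaries more expensive for one voter than for the other. It would be useful to have an equally short argument in which all ballots cost the same.

**Few stages.** Theorem 2(b) leaves a factor of about two between the lower and upper levels of the hierarchy.
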